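# A Sharp Renorming Threshold for Linear Asymptotically Strict Quasi-φ-Pseudocontractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Bounded linear asymptotically strict quasi-φ-pseudocontractions on Hilbert spaces are considered, with a given constant $0<\kappa<1$ and a given nonincreasing null sequence $\{\mu_n\}$. If $\sum\sqrt{\mu_n}/n<\infty$, each of them is nonexpansive for an equivalent Hilbert norm. If the series diverges, one of them is not even asymptotically nonexpansive for any such norm, although it is uniformly asymptotically regular, has a unique fixed point, and differs from the identity by a compact operator.

## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Let $T$ be a self-mapping of $C\subset E$ with nonempty fixed point set $F(T)$. Qin, Wang, and Cho [1] call $T$ an asymptotically strict quasi-φ-pseudocontraction if, for some $\kappa\in[0,1)$ and some nonnegative sequence $\mu_n\to0$,

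$$\phi(p,T^nx)\le(1+\mu_n)\phi(p,x)+\kappa\phi(x,T^nx),\quad\forall x\in C,\ p\in F(T),\ n\ge1.\tag{1.1}$$

In a Hilbert space, $\phi(x,y)=\|x-y\|^2$. There the case $\kappa=0$ descends from the asymptotically nonexpansive mappings of Goebel and Kirk [2], and the case $\kappa>0$ from the work of Qihou [3] and of Kim and Xu [4]. The following is [1, Theorem 3.3].

**Theorem QWC.** *Let $C$ be a closed convex subset of a real Hilbert space. Suppose that $T:C\to C$ has closed graph, satisfies (1.1), and is uniformly asymptotically regular, and that $F(T)$ is nonempty and bounded. Then the hybrid projection algorithm [1, (3.30)] converges strongly to the fixed point nearest to its starting point.*

The case $\kappa=0$ is stated separately in [1, Theorem 3.4], and the one example in [1] satisfies (1.1) with $\kappa=0$. Among the hypotheses of Theorem QWC, only (1.1) is affected when the norm is replaced by an equivalent Hilbert norm. This suggests a question.

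> Does a mapping that satisfies the hypotheses of Theorem QWC satisfy them with $\kappa=0$ after a change of inner product?

In this paper, we answer the question for bounded linear operators on the whole space. Fix $\kappa>0$ and a nonincreasing sequence $\{\mu_n\}$. The answer is affirmative for all such operators exactly when

$$\sum_{n=1}^\infty\frac{\sqrt{\mu_n}}{n}<\infty.\tag{1.2}$$

Under (1.2), both $\kappa$ and $\{\mu_n\}$ can be removed. Otherwise, there is an operator for which $\kappa$ cannot be removed, even if $\{\mu_n\}$ is replaced by any other null sequence. The threshold does not depend on $\kappa$.

The closest earlier results concern similarity to contractions. Foguel [5] showed that power boundedness does not imply such a similarity, and Kalton and Le Merdy [6] showed that a similarity need not even bring the power bound close to one. Sz.-Nagy and Foiaş proved similarity for operators with a unitary $\rho$-dilation; see [7]. These include the operators of numerical radius at most one, which satisfy (1.1) with $\kappa=1$ and $\mu_n=0$. Other sufficient conditions involve nearness to the powers of a given contraction [8], an exact operator inequality [9], or resolvent bounds with constants tending to one under additional spectral assumptions [10]. We know of no published criterion in terms of the sequence in (1.1).

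Our sufficiency proof combines Paulsen's theorem, the hereditary calculus of Agler [11], and Diophantine approximation. Our counterexample uses Foguel's idea of coupling a forward and a backward shift along a sparse set. We switch the coupling on gradually, at a speed dictated by Hardy's inequality.

## 2. Preliminaries

Throughout, $\mu=\{\mu_n\}_{n\ge1}$ is a nonincreasing sequence with limit zero. A *Hilbert norm* is a norm induced by an inner product. We write $\mathbb T$ for the unit circle, equipped with normalized arc length.

**Definition 2.1.** For $0\le\kappa\le1$, let $\mathcal P(\kappa,\mu)$ be the class of bounded linear operators $T$ on real or complex Hilbert spaces $H$ such that

$$\|T^nx\|^2\le(1+\mu_n)\|x\|^2+\kappa\|x-T^nx\|^2,\quad\forall x\in H,\ n\ge1.\tag{2.1}$$

For linear $T$ and $C=H$, conditions (1.1) and (2.1) are the same. Uniform asymptotic regularity, understood on bounded sets as in [1], means that $\|T^{n+1}-T^n\|\to0$. Asymptotic nonexpansiveness and asymptotic quasinonexpansiveness both mean that $\limsup\|T^n\|\le1$.

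*Remark 2.2.* These classes increase with $\kappa$ and are preserved by complexification. For $\kappa=1$, (2.1) reads $\operatorname{Re}\langle T^nx,x\rangle\le(1+\mu_n/2)\|x\|^2$. For $\kappa<1$, it is equivalent to

$$\|\kappa x+(1-\kappa)T^nx\|^2\le\bigl(1+(1-\kappa)\mu_n\bigr)\|x\|^2.\tag{2.2}$$

For an operator $T$ on a complex Hilbert space, let $K(T)$ be the supremum of $\|\Psi(T)\|$ over all matrix polynomials $\Psi$, square or rectangular, with $\|\Psi\|_\infty:=\max_{\mathbb T}\|\Psi\|\le1$. We need the following lemmas.

**Lemma 2.3** (Paulsen; see [12, Chapter 9]). *If $K(T)<\infty$, then $T$ is nonexpansive for a Hilbert norm $|\cdot|$ satisfying $\|x\|\le|x|\le K(T)\|x\|$.*

**Lemma 2.4** (matrix Fejér–Riesz theorem; see [13]). *A matrix trigonometric polynomial that is positive semidefinite on $\mathbb T$ equals $g^*g$ on $\mathbb T$ for some matrix polynomial $g$.*

**Lemma 2.5** (Hardy; see [14, Theorem 326]). *Let $(u_i)_{0\le i<\ell}$ be a real sequence, where $\ell\le\infty$, and set $u_i=0$ for $i<0$. For every $n\ge1$,*

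$$\sum_{0\le i<\ell}\frac{u_i^2}{(1+\lfloor i/n\rfloor)^2}\le4D_n(u),\qquad D_n(u):=\sum_{0\le i<\ell}(u_i-u_{i-n})^2.$$

This is the classical inequality, applied in each residue class modulo $n$.

**Lemma 2.6.** *If $T\in\mathcal P(1,\mu)$, then $\|T^n\|\le M:=18+9\mu_1$ for all $n\ge0$.*

*Proof.* We use a crude form of Kato's inequality for accretive operators [15]. Complexify, and put $b=1+\mu_1/2$. A spectral value $\lambda$ of maximal modulus is an approximate eigenvalue, so $\operatorname{Re}\lambda^n\le b$ for all $n$. Powers of a unimodular number return infinitely often to every neighborhood of $1$. Hence the spectral radius of $T$ is at most $1$.

Let $A=T^n$, $\|x\|=1$, $s=\|Ax\|>0$, and $y=x+(2/s)Ax$. Since $\|y\|\le3$,

$$9b\ge\operatorname{Re}\langle Ay,y\rangle\ge s-6\|A^2\|/s.$$

Thus $\|A\|^2\le9b\|A\|+6\|A^2\|$. If $\|A\|>18b$, then $\|A^2\|/12\ge(\|A\|/12)^2$. Iteration shows that $A$ has spectral radius at least $3/2$, a contradiction. □

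## 3. Main Results

**Theorem 3.1.** *Let $\mu$ be a nonincreasing null sequence satisfying (1.2). There is a constant $K_\mu$ such that every $T\in\mathcal P(\kappa,\mu)$, $0\le\kappa\le1$, is nonexpansive for a Hilbert norm $|\cdot|$ with $\|x\|\le|x|\le K_\mu\|x\|$.*

*Proof.* We may take $\kappa=1$. We may also assume that $H$ is complex, since a norm on the complexification can be restricted to the real space. We proceed in five steps.

*Step 1.* For $k\ge1$, $N=2^k$, and $\zeta\in\mathbb T$, put

$$\varepsilon_k(\zeta)=\min_{1\le n\le N}\Bigl\{\frac Nn\bigl(\mu_n+|1-\zeta^n|^2\bigr)+\frac nN\Bigr\}.\tag{3.1}$$

Show that

$$\eta_l:=\sup_{\zeta\in\mathbb T}\sum_{k\ge l}\varepsilon_k(\zeta)\longrightarrow0\quad\text{as }l\to\infty.\tag{3.2}$$

Let $s_k=k^{-2}+(\mu_{2^{\lfloor k/2\rfloor}})^{1/2}$. This sequence is nonincreasing, and it is summable by (1.2) and Cauchy condensation. Hence $ks_k\to0$. For all large $k$, the number $s=s_k$ therefore satisfies $k^{-2}\le s\le k^{-1}$, and $\mu_n\le s^2$ whenever $n\ge s^{3/2}N$. We consider only large $k$, and write $\zeta=e^{2\pi i\theta}$. All implied constants in this step are absolute.

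Apply Dirichlet's approximation theorem to $\lceil s^{3/2}N\rceil\theta$. It gives $n=j\lceil s^{3/2}N\rceil$ with $1\le j\le\lceil1/s\rceil$ and $|1-\zeta^n|\le2\pi s$. Since $s^{3/2}\le n/N\le4\sqrt s\le 1$, we get

$$\varepsilon_k(\zeta)=O(\sqrt s)=O(k^{-1/2}).\tag{3.3}$$

For most $k$, this can be improved. Call $k$ *exceptional* if some fraction $p/q$ satisfies

$$1\le q\le k^2,\qquad2^{-k}<|\theta-p/q|\le k^22^{-k}.\tag{3.4}$$

Suppose that $k$ is not exceptional, and let $m=\lceil sN\rceil$. Dirichlet's theorem gives $p/q$ with $1\le q\le m$ and $|\theta-p/q|\le1/(qm)$. If $q\ge1/s$, this distance is at most $1/N$. If $q<1/s$, then $q\le k^2$ and the distance is at most $k^2/N$, so it is again at most $1/N$ because (3.4) fails. Choose a multiple $n$ of $q$ in $[m,2m]$. Then $s\le n/N\le4s$ and $|1-\zeta^n|\le2\pi n/N$. Thus $\varepsilon_k(\zeta)=O(s_k)$.

Now consider the exceptional $k$ in $[L,2L)$. Their fractions have denominators below $4L^2$ and lie within $4L^22^{-L}$ of $\theta$. Two distinct such fractions differ by at least $1/(16L^4)$. So, when $L$ exceeds an absolute constant, they all coincide. If $\delta$ is their distance from $\theta$, then $1/\delta<2^k\le4L^2/\delta$, which leaves $O(\log L)$ values of $k$. Using (3.3) for these values, we obtain

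$$\eta_l=O\Bigl(\sum_{k\ge l}s_k+\sum_{i\ge0}\frac{\log(2^il)}{\sqrt{2^il}}\Bigr),$$

and (3.2) follows.

*Step 2.* Show that, for $N=2^k$, there are a probability vector $(w_{k,j})_{0\le j<4N}$ with $w_{k,j}\le4/N$ and finitely many scalar polynomials $p_{k,i}$ such that

$$\sum_jw_{k,j}\bigl(\|T^{j+1}x\|^2-\|T^jx\|^2\bigr)\le\sum_i\|p_{k,i}(T)x\|^2,\quad\forall x\in H,\tag{3.5}$$

$$\sum_i|p_{k,i}(\zeta)|^2\le c_02^{-k}\varepsilon_k(\zeta),\quad\forall\zeta\in\mathbb T,\tag{3.6}$$

where $c_0$ is an absolute constant.

Let $G(z)=\sigma(1+z+\dots+z^{N-1})^4=\sum g_jz^j$, with $\sigma>0$ chosen so that $\sum g_j^2=1$. Put $w_{k,j}=g_j^2$. Since $\sum g_j=\sigma N^4$, the Cauchy–Schwarz inequality gives $\sigma^2\le4N^{-7}$. Hence $w_{k,j}\le\sigma^2N^6\le4/N$, and

$$\int_{\mathbb T}N^6|1-u|^6|G(u)|^2\,du=\sigma^2N^6\int_{\mathbb T}|1-u^N|^6\Bigl|\sum_{j<N}u^j\Bigr|^2du\le256.\tag{3.7}$$

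Write $\Delta(y)=\|Ty\|^2-\|y\|^2$. For $\omega\in\mathbb T$ and $A=\bar\omega T$, convexity of $\|\cdot\|^2$ at $Ay$ gives

$$\Delta(Ty)-\Delta(y)\ge2\operatorname{Re}\langle(A-I)^2y,Ay\rangle\ge-N^2\|(T-\omega)^2y\|^2-N^{-2}\|Ty\|^2.$$

Use this to compare $\Delta(y)$ with $\Delta(T^jy)$, average over $0\le j<n$, and apply (2.1). We arrive at

$$\Delta(y)\le\frac{\mu_n\|y\|^2+\|y-T^ny\|^2}{n}+\sum_{i<n}\bigl(N^2\|T^i(T-\omega)^2y\|^2+N^{-2}\|T^{i+1}y\|^2\bigr).\tag{3.8}$$

Let $n=n(\omega)$ be the least minimizer defining $\varepsilon_k(\omega)$, take $y=G(\bar\omega T)x$, and integrate over $\omega$. By Parseval's identity, the left side becomes the left side of (3.5). The right side is an integral of terms $\|p(T)x\|^2$, where the polynomials $p$ have bounded degrees and coefficients. It therefore equals $\sum a_{ij}\langle T^ix,T^jx\rangle$ for a finite positive semidefinite matrix $(a_{ij})$. Diagonalizing this matrix gives the polynomials $p_{k,i}$.

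The same computation with $\zeta$ in place of $T$ gives, for $t=N|\zeta-\omega|$,

$$N\sum_i|p_{k,i}(\zeta)|^2=\int_{\mathbb T}\Bigl\{\frac Nn\bigl(\mu_n+|1-\zeta^n|^2\bigr)+\frac nN(1+t^4)\Bigr\}|G(\bar\omega\zeta)|^2\,d\omega.$$

Since $|1-\zeta^n|^2\le2|1-\omega^n|^2+2(nt/N)^2$, the expression in braces is at most $2(1+t^2)^2\varepsilon_k(\omega)$. Interchanging $\zeta$ and $\omega$ in the same inequality gives $\varepsilon_k(\omega)\le2(1+t^2)\varepsilon_k(\zeta)$. The expression in braces is thus at most $16(1+t^6)\varepsilon_k(\zeta)$, and (3.7) yields (3.6).

*Step 3.* Construct a decomposition by scales in the Hardy space.

Let $f$ be a matrix polynomial with $d$ rows and $f^*f=I$ on $\mathbb T$. On $H^2(\mathbb C^d)$, let $S$ be multiplication by $z$, let $P$ be the projection onto the constants, and let $Q$ be the projection onto the range of the isometry $h\mapsto fh$. Put $\Phi(X)=SXS^*$, and write $u\otimes u$ for the operator $\langle\cdot,u\rangle u$. If $f^\alpha$ are the columns of $f$, then

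$$I-\Phi(I)=P,\qquad Q-\Phi(Q)=P_f:=\sum_\alpha f^\alpha\otimes f^\alpha.$$

Call $X$ *finite* if its block matrix $(X_{ij})$ with respect to the powers of $z$ has finitely many nonzero entries. Its *symbol* is $\widehat X(\zeta)=\sum X_{ij}\zeta^{i-j}$. A positive finite operator is a finite sum of operators $u\otimes u$ with $u$ a polynomial, and $u\otimes u$ has symbol $u(\zeta)u(\zeta)^*$. So taking symbols preserves order. Also, $\Phi$ does not change the symbol.

For integers $R\ge0$, set

$$X_R=(I+S^{*R}QS^R)^{-1},\qquad Z_R=\sum_{j=1}^RS^{*j}P_fS^j.$$

Telescoping gives $S^{*R}QS^R=Q+Z_R$. We have $QZ_R=0$, because $\langle f^\alpha,z^jfh\rangle=0$ for $j\ge1$ and all $h\in H^2$. Consequently,

$$X_0=I-\tfrac12Q,\qquad X_0-\Phi(X_0)=P-\tfrac12P_f,\qquad X_0-X_R=Z_R(I+Z_R)^{-1}.\tag{3.9}$$

In particular, $X_0-X_R$ is finite and lies between $0$ and $Z_R$.

To estimate $\widehat Z_R(\zeta)$, take a unit row vector $v$ and put $h=vf$, so that $\|h\|_\infty\le1$. Let $h_j$ be the Taylor partial sum of $h$ of degree $j$. The vectors $h_j(\zeta)$, $0\le j<R$, are the first $R$ coefficients of $h(\zeta z)(1+z+\dots+z^{R-1})$. Thus $\sum_{j<R}\|h_j(\zeta)\|^2\le R$, and

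$$v\widehat Z_R(\zeta)v^*=\sum_{j<R}\|h(\zeta)-h_j(\zeta)\|^2\le4R.\tag{3.10}$$

Suppose that $R+j\le R'$. Then $S^{*j}X_R^{-1}S^j=X_{R+j}^{-1}\le X_{R'}^{-1}$. Hence $X_R^{-1/2}S^jX_{R'}^{1/2}$ is a contraction. So is its adjoint, which gives $\Phi^j(X_{R'})\le X_R$. Moreover,

$$X_R-\Phi^j(X_{R'})=-(X_0-X_R)+\sum_{i<j}\Phi^i\bigl(P-\tfrac12P_f\bigr)+\Phi^j(X_0-X_{R'}).$$

By (3.9) and (3.10), this operator is finite, with symbol at most $(j+4R')I$.

Fix $l\ge1$. For $k\ge l$, define

$$R_k=8(2^k-2^l),\qquad W_k=\sum_jw_{k,j}\Phi^j,\qquad Y_k=X_{R_k}-W_{k+1}(X_{R_{k+1}}).$$

The exponents in $W_{k+1}$ are less than $8\cdot2^k=R_{k+1}-R_k$. Therefore $Y_k$ is positive and finite, and

$$\widehat Y_k(\zeta)\le72\cdot2^kI.\tag{3.11}$$

With $V_{l-1}=\mathrm{id}$ and $V_k=W_l\cdots W_k$, we obtain

$$W_l(X_0)=\sum_{k=l}^{L-1}V_k(Y_k)+V_L(X_{R_L}),\quad\forall L>l.\tag{3.12}$$

*Step 4.* Suppose that $T$ has spectral radius less than $1$, so that $K=K(T)<\infty$. Show that, with $n_l=2^{l+2}$ and $c_1=72c_0$,

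$$\|T^{n_l}\Psi(T)\|^2\le2M^2(M^2+c_1\eta_lK^2)\tag{3.13}$$

for every matrix polynomial with $\|\Psi\|_\infty\le1$. Here $T$ acts coordinatewise on tuples.

Let $\xi=(\xi_i)$ be a unit vector in the domain of $\Psi(T)$. By Lemma 2.4, we can append rows to the transpose $\Psi^{\mathsf t}$ to obtain a polynomial $f$ as in Step 3. Append the corresponding number of zeros to $\xi$.

Define $\Gamma:H^2(\mathbb C^d)\to H$ by $\Gamma u=\sum_iu_i(T)\xi_i$. This operator is Hilbert–Schmidt because $\sum\|T^j\|^2<\infty$, and $\Gamma S=T\Gamma$. Put $\Lambda(X)=\operatorname{tr}(\Gamma X\Gamma^*)$. Then $\Lambda(u\otimes u)=\|\Gamma u\|^2$, so

$$\Lambda(\Phi^jP)=\|T^j\xi\|^2,\qquad\Lambda(\Phi^jP_f)=\|T^j\Psi(T)\xi\|^2.\tag{3.14}$$

Let $X=\sum u^\alpha\otimes u^\alpha$ be positive and finite, and let $u$ be the matrix polynomial with columns $u^\alpha$. By the definition of $K$,

$$\Lambda(X)=\|u^{\mathsf t}(T)\xi\|^2\le K^2\|\widehat X\|_\infty.\tag{3.15}$$

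Applying (3.5) to each $\Gamma u^\alpha$, we also have

$$\Lambda\bigl((\Phi-\mathrm{id})W_kX\bigr)\le\Lambda(\mathcal E_kX),\qquad\mathcal E_kX:=\sum_ip_{k,i}(S)Xp_{k,i}(S)^*.$$

Use this with $X=V_{k-1}Y_k$. In view of (3.12),

$$\Lambda\bigl((\Phi-\mathrm{id})W_lX_0\bigr)\le\Lambda\Bigl(\sum_{k=l}^{L-1}\mathcal E_kV_{k-1}Y_k\Bigr)+\Lambda\bigl((\Phi-\mathrm{id})V_LX_{R_L}\bigr).$$

By (3.6) and (3.11), the symbol of the sum is at most $c_1\sum_{k\ge l}\varepsilon_k(\zeta)I$. Applying (3.15) once, to the whole sum, bounds the first term on the right by $c_1\eta_lK^2$.

The second term tends to zero as $L\to\infty$. Indeed, $\|X_{R_L}\|\le1$, the coefficients of $V_L$ as a polynomial in $\Phi$ lie in $[0,4\cdot2^{-L}]$, and $|\Lambda(\Phi^jX)|\le\|T^j\|^2\|X\|\,\|\Gamma\|_{HS}^2$. It now follows from (3.9) and (3.14) that

$$\sum_jw_{l,j}\bigl(\tfrac12\|T^j\Psi(T)\xi\|^2-\|T^j\xi\|^2\bigr)\le c_1\eta_lK^2.$$

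By Lemma 2.6, $\|T^j\xi\|\le M$ and $\|T^{n_l}\Psi(T)\xi\|\le M\|T^j\Psi(T)\xi\|$ for $j<n_l$. This gives (3.13).

*Step 5.* Show that $K(T)$ is bounded in terms of $\mu$ alone.

Keep the assumption of Step 4, and let $\|\Psi\|_\infty\le1$. Let $\mathcal F_n$ be the Fejér mean with multipliers $(1-j/n)_+$, and put $\Psi_1=2\mathcal F_{2n_l}\Psi-\mathcal F_{n_l}\Psi$. Then $\Psi=\Psi_1+z^{n_l}\Psi_2$ for a polynomial $\Psi_2$ with $\|\Psi_2\|_\infty\le4$. The polynomial $\Psi_1$ has at most $2n_l$ nonzero coefficients, each of norm at most $1$. Hence (3.13) gives

$$K\le2n_lM+6M\bigl(M+\sqrt{c_1\eta_l}\,K\bigr).$$

By (3.2), we can fix $l$, depending only on $\mu$, with $6M\sqrt{c_1\eta_l}\le1/2$. Then $K\le K_\mu:=4n_lM+12M^2$.

For general $T$ and $0<r<1$, the operator $rT$ belongs to $\mathcal P(1,\mu)$ by Remark 2.2, and its spectral radius is less than $1$ by Lemma 2.6. Letting $r\to1$ in $\|\Psi(rT)\|\le K_\mu$ gives $K(T)\le K_\mu$. Lemma 2.3 finishes the proof. □

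Next, we show that (1.2) cannot be weakened, even under all the hypotheses of Theorem QWC.

**Theorem 3.2.** *Let $0<\kappa<1$, and let $\mu$ be a nonincreasing null sequence with $\sum\sqrt{\mu_n}/n=\infty$. There is an operator $T\in\mathcal P(\kappa,\mu)$ on a separable real Hilbert space such that:*

*(i) $T-I$ is compact and $T^nx\to0$ for every $x$; in particular, $F(T)=\{0\}$ and $\|T^{n+1}-T^n\|\to0$;*

*(ii) $T$ is not asymptotically nonexpansive for any equivalent Hilbert norm.*

*Proof.* Put $s_n=\min\{1,\sqrt{\mu_n}\}$, $a=\kappa/8$, and $c=a/48$. In Steps 1–4, we fix an integer $m\ge4$ and construct one finite-dimensional block of $T$.

*Step 1.* Define a Hilbert norm on the real polynomials.

Let $N_0=R=64m^4$. Since $\sum s_j/j=\infty$, we can successively choose multiples $N_1,\dots,N_m$ of $4$ such that

$$\sum_{4N_{k-1}\le j<N_k/4}\frac{s_j}{j}\ge1.$$

In particular, $N_k>16N_{k-1}$. For $i\ge0$, put

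$$\gamma_k(i)=\max\Bigl\{0,\ 1-\sum_{4N_{k-1}\le j<i}\frac{s_j}{j}\Bigr\}.$$

Thus $\gamma_k$ is nonincreasing, equals $1$ on $[0,4N_{k-1}]$, and vanishes on $[N_k/4,\infty)$. Set $\beta_j=1+a(1-\gamma_k(j))$ if $N_{k-1}<j\le N_k$ for some $1\le k\le m$, and $\beta_j=1$ otherwise.

For $p=\sum p_jz^j\in\mathbb R[z]$, with $p_j=0$ for $j<0$, define

$$b_i(p)=c\sum_{k=1}^m\gamma_k(i)p_{N_k-i},\qquad\|p\|_0^2=\sum_{j\ge0}\beta_jp_j^2+\sum_{i\ge0}b_i(p)^2.\tag{3.16}$$

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the $\ell^2$ norm and inner product of coefficient sequences. Note that $\|p\|_2\le\|p\|_0$.

*Step 2.* Show that

$$\|z^np\|_0^2\le(1+\mu_n)\|p\|_0^2+\kappa\|p-z^np\|_0^2,\quad\forall p\in\mathbb R[z],\ n\ge1.\tag{3.17}$$

Fix $n$ and $p$, and put $h(i)=\min\{1,\ s_n^2+(1+\lfloor i/n\rfloor)^{-2}\}$. Then

$$0\le\gamma_k(i)-\gamma_k(i+n)\le h(i).\tag{3.18}$$

Indeed, the difference is always at most $1$. If $t=\lfloor i/n\rfloor\ge1$, it is also at most $s_n/t\le2s_n/(t+1)\le s_n^2+(t+1)^{-2}$.

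Since $(t+1)^{-2}\le4(t+2)^{-2}$ for $t\ge0$, Lemma 2.5 gives

$$\sum h(i)u_i^2\le4D_n(u)+s_n^2\sum u_i^2,\qquad\sum h(i)u_{i+n}^2\le16D_n(u)+s_n^2\sum u_i^2.\tag{3.19}$$

Each sum is over those $i\ge0$ for which its term is defined.

Call $k$ *large* if $N_k\ge4n$. Write $b_i=b_i(p)$ and

$$\Omega=\|p-z^np\|_0^2,\quad\Theta=s_n^2\|p\|_0^2,\quad A=\sum_{k\text{ large}}\ \sum_{0\le i<n}p_{N_k-i}^2,\quad B=\sum_{0\le i<n}b_i^2.$$

Observe that $D_n(p)\le\Omega$.

We begin with the first sum in (3.16). If $N_{k-1}<j+n\le N_k$, then $\beta_j\ge1+a(1-\gamma_k(j))$. By (3.18), it follows that $\beta_{j+n}-\beta_j\le ah(j)$. For all other $j$, this inequality holds because $\beta_{j+n}=1$. Furthermore, $\beta_{j+n}-\beta_j=-a$ when $k$ is large and $N_k-n<j\le N_k$. Hence, by (3.19),

$$\sum_j(\beta_{j+n}-\beta_j)p_j^2\le4a\Omega+a\Theta-aA.\tag{3.20}$$

For the second sum, write

$$b_i(z^np)=b_{i+n}+\rho_i,\qquad\rho_i=c\sum_k\bigl(\gamma_k(i)-\gamma_k(i+n)\bigr)p_{N_k-i-n}.$$

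The $k$th term of $\rho_i$ vanishes unless $i$ belongs to

$$I_k=\{i\ge0:\ i<N_k/4,\ \ 4N_{k-1}<i+n\le N_k\}.$$

These sets are pairwise disjoint. We claim that

$$\Pi:=\sum_k\sum_{i\in I_k}h(i)p_{N_k-i-n}^2\le16A+52\Omega+\Theta.\tag{3.21}$$

For large $k$, apply the second inequality of (3.19) to $u_i=p_{N_k-i}$, $0\le i<N_k/2$. The intervals $(N_k/2,N_k]$ are disjoint, so these $k$ contribute at most $16(A+\Omega)+\Theta$ in total. If $k$ is not large and $I_k\ne\emptyset$, then $n\le N_k<4n$. There is at most one such $k$, and by Lemma 2.5 it contributes at most $\sum_{j<3n}p_j^2\le36\Omega$. This proves (3.21).

From (3.18), the bound $h\le1$, and the disjointness of the sets $I_k$, we get

$$\sum\rho_i^2\le c^2\Pi,\qquad2\sum|b_{i+n}\rho_i|\le c\sum h(i)b_{i+n}^2+c\Pi.$$

Since $b_i-b_{i+n}=b_i(p-z^np)+\rho_i$, we also have $D_n(b)\le B+2\Omega+2c^2\Pi$. Using (3.19) and $c\le1/16$, we obtain

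$$\begin{aligned}\sum b_i(z^np)^2-\sum b_i^2&\le-B+c\bigl(16B+32\Omega+32c^2\Pi+\Theta\bigr)+(c+c^2)\Pi\\&\le32c\Omega+c\Theta+3c\Pi\\&\le48cA+188c\Omega+4c\Theta.\end{aligned}$$

Add (3.20). The terms containing $A$ cancel, and we are left with $\|z^np\|_0^2-\|p\|_0^2\le8a\Omega+2a\Theta$. This implies (3.17).

*Step 3.* Choose test vectors.

Put

$$v_k=R^{-1/2}\sum_{0\le i<R}z^{N_k-i}\quad(1\le k\le m),\qquad g=\sum_{k=1}^mv_k,\qquad y=\frac gm.$$

The $v_k$ are orthonormal for $\langle\cdot,\cdot\rangle_2$. The functionals $b_i$ involve only coefficients with indices in $\bigcup_k(3N_k/4,N_k]$. Thus $b_i(v_k)=cR^{-1/2}$ for $i<R$, and $b_i(v_k)=0$ otherwise. The coefficients of $z^Ry$ are supported in $\bigcup_k(N_k,N_k+R]$, where $\beta_j=1$, and $b_i(z^Ry)=0$ for all $i$. Therefore

$$\|v_k\|_0^2=1+a+c^2\le2,\qquad\|z^Ry\|_0=m^{-1/2}.\tag{3.22}$$

Moreover, for every $p\in\mathbb R[z]$,

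$$|\langle p,g\rangle_2|=c^{-1}R^{-1/2}\Bigl|\sum_{0\le i<R}b_i(p)\Bigr|\le c^{-1}\|p\|_0.\tag{3.23}$$

Finally, summing a geometric progression gives

$$|g(\omega)|\le2m^2R^{-1/2}=\tfrac14\quad\text{if }\omega\in\mathbb T\text{ and }|1-\omega|>1/m.\tag{3.24}$$

*Step 4.* Pass to a finite-dimensional quotient on which multiplication by $z$ is close to the identity.

For an integer $L>N_m$, put $r=1-L^{-1/2}$ and $\tilde g(z)=g(rz)/(1-r^Lz^L)$. Grouping coefficients modulo $L$, we find that

$$\frac1L\sum_{\omega^L=1}|p(r\omega)|^2\le\frac{\|p\|_2^2}{1-r^{2L}},\qquad\frac1L\sum_{\omega^L=1}p(r\omega)\overline{g(\omega)}=\langle p,\tilde g\rangle_2.\tag{3.25}$$

As $L\to\infty$, we have $r\to1$ and $r^L\to0$. Fix $L$ so large that $1-r\le1/m$, $r^{2L}\le1/2$, and $\|\tilde g-g\|_2\le1/2$.

Let $\mathcal A=\{\omega:\omega^L=1,\ |1-\omega|\le1/m\}$, and define two seminorms on $\mathbb R[z]$ by

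$$\|p\|_*^2=\frac mL\sum_{\omega\in\mathcal A}|p(r\omega)|^2,\qquad[p]^2=\inf_{q\in\mathbb R[z]}\bigl(\|q\|_0^2+\|p-q\|_*^2\bigr).$$

The second is a quotient seminorm of an orthogonal sum, so it is induced by a semi-inner product. By (3.25), $\|p\|_*^2\le2m\|p\|_0^2$. Hence

$$[p]\le\|p\|_0,\qquad[p]\le\|p\|_*\le\sqrt{2m+1}\,[p].\tag{3.26}$$

Factoring out the polynomials that vanish on $r\mathcal A$ gives a finite-dimensional real Hilbert space $(H_m,[\cdot])$. Let $T_m$ be multiplication by $z$ on $H_m$.

Multiplication by $z$ satisfies (2.2) for $\|\cdot\|_0$ by Step 2, and for $\|\cdot\|_*$ because it is nonexpansive there. Applying these two estimates to $q$ and $p-q$ shows that it satisfies (2.2) for $[\cdot]$. Thus $T_m\in\mathcal P(\kappa,\mu)$. By (3.26),

$$\|T_m^n\|\le\sqrt{2m+1}\,r^n,\qquad\|T_m-I\|\le\frac{2\sqrt{2m+1}}m.\tag{3.27}$$

We now bound $[y]$ from below. Put $\lambda(p)=L^{-1}\sum_{\omega\in\mathcal A}p(r\omega)\overline{g(\omega)}$. By (3.24) and (3.25),

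$$|\lambda(p)-\langle p,g\rangle_2|\le\Bigl(\frac12+\frac{\sqrt2}4\Bigr)\|p\|_2\le\|p\|_2.$$

In particular, $|\lambda(y)|\ge1-m^{-1/2}\ge1/2$, and (3.23) gives $|\lambda(p)|\le(1+c^{-1})\|p\|_0$. Since $L^{-1}\sum_{\omega^L=1}|g(\omega)|^2=m$, we also have $|\lambda(p)|\le\|p\|_*$. It follows that $|\lambda(p)|\le(2+c^{-1})[p]$, and so

$$[y]\ge\frac1{4+2c^{-1}}.\tag{3.28}$$

This bound does not depend on $m$.

*Step 5.* Show that $T=\bigoplus_{m\ge4}T_m$, acting on the orthogonal sum of the spaces $H_m$, has the required properties.

Lemma 2.6, applied to each block, gives $\|T^n\|\le M$. Summing (2.1) over the blocks gives $T\in\mathcal P(\kappa,\mu)$. By (3.27), $T-I$ is compact and $T^n\to0$ strongly. The convergence is uniform on compact sets, so $\|T^n(T-I)\|\to0$. This proves (i).

Suppose that an equivalent Hilbert norm satisfies $|T^nx|\le(1+\nu_n)|x|$ with $\nu_n\to0$. Regard $v_1,\dots,v_m$ and $y$ as vectors in $H_m$. By (3.22) and (3.26), they are bounded independently of $m$. For $1\le k<m$, put $n_k=N_{k+1}-N_k\ge R=64m^4$. Then $T^{n_k}v_k=v_{k+1}$ and $[T^{n_k}y]\le Mm^{-1/2}$. Consequently,

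$$|v_{k+1}|\le(1+\nu_{n_k})|v_k-y|+|T^{n_k}y|,$$

and hence $|v_{k+1}|^2\le|v_k-y|^2+\tau_m$, where $\tau_m\ge0$ is independent of $k$ and tends to zero as $m\to\infty$.

Since $y$ is the mean of the $v_k$ and $|\cdot|$ is a Hilbert norm,

$$\sum_{k=1}^m|v_k-y|^2=\sum_{k=1}^m|v_k|^2-m|y|^2.$$

Summing the preceding inequalities therefore gives $|y|^2\le|v_1|^2/m+\tau_m\to0$. This contradicts (3.28) and proves (ii). □

Together, the two theorems answer the question of Section 1 for linear operators.

**Corollary 3.3.** *Let $0<\kappa\le1$, and let $\mu$ be a nonincreasing null sequence. For operators on real Hilbert spaces, the following are equivalent:*

*(a) $\sum\sqrt{\mu_n}/n<\infty$;*

*(b) every $T\in\mathcal P(\kappa,\mu)$ is nonexpansive for some equivalent Hilbert norm;*

*(c) every uniformly asymptotically regular $T\in\mathcal P(\kappa,\mu)$ with bounded fixed point set is asymptotically quasinonexpansive for some equivalent Hilbert norm.*

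*For $\mu_n=(\log(n+1))^{-\alpha}$ with $\alpha>0$, these statements hold exactly when $\alpha>2$.*

*Proof.* Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, Theorem 3.2 with the constant $\kappa/2$ gives an operator for which (c) fails. The last assertion follows from the integral test. □

*Remark 3.4.* The restriction to Hilbert norms is essential. By Lemma 2.6, every $T\in\mathcal P(1,\mu)$ is nonexpansive for the equivalent Banach norm $\sup_{n\ge0}\|T^nx\|$. If $\{\mu_n\}$ is not monotone, Theorem 3.1 can be applied to $\{\sup_{j\ge n}\mu_j\}$, but we do not claim that the resulting condition is necessary.

## References

[1] X. Qin, T. Wang, and S. Y. Cho, "Hybrid projection algorithms for asymptotically strict quasi-φ-pseudocontractions," *Abstract and Applied Analysis*, vol. 2011, Article ID 142626, 13 pages, 2011.

[2] K. Goebel and W. A. Kirk, "A fixed point theorem for asymptotically nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 35, pp. 171–174, 1972.

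[3] L. Qihou, "Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings," *Nonlinear Analysis*, vol. 26, pp. 1835–1842, 1996.

[4] T. H. Kim and H. K. Xu, "Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions," *Nonlinear Analysis*, vol. 68, pp. 2828–2836, 2008.

[5] S. R. Foguel, "A counterexample to a problem of Sz.-Nagy," *Proceedings of the American Mathematical Society*, vol. 15, pp. 788–790, 1964.

[6] N. J. Kalton and C. Le Merdy, "Solution of a problem of Peller concerning similarity," *Journal of Operator Theory*, vol. 47, pp. 379–387, 2002.

[7] B. Sz.-Nagy and C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, Amsterdam, 1970.

[8] C. Badea, "Operators near completely polynomially dominated ones and similarity problems," arXiv:math/0102160, 2001.

[9] G. Bello-Burguet and D. Yakubovich, "Operator inequalities implying similarity to a contraction," arXiv:1711.05110, 2017.

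[10] N. Chalmoukis, G. Tsikalas, and D. Yakubovich, "Operators with small Kreiss constants," arXiv:2512.10025, 2025.

[11] J. Agler, "The Arveson extension theorem and coanalytic models," *Integral Equations and Operator Theory*, vol. 5, pp. 608–631, 1982.

[12] V. Paulsen, *Completely Bounded Maps and Operator Algebras*, Cambridge University Press, Cambridge, 2002.

[13] M. Rosenblum, "Vectorial Toeplitz operators and the Fejér–Riesz theorem," *Journal of Mathematical Analysis and Applications*, vol. 23, pp. 139–147, 1968.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd edition, Cambridge University Press, Cambridge, 1952.

[15] T. Kato, "On an inequality of Hardy, Littlewood, and Pólya," *Advances in Mathematics*, vol. 7, pp. 217–218, 1971.
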